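\documentclass{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ep}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Uniqueness thresholds for a switching mean-field game]{Uniqueness thresholds and multiplicity of equilibria for a switching mean-field game with averaged linear congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the switching mean-field game of Bagagiolo and Marzufero with $N$ targets and with their model cost: a positive linear combination of the time-averaged masses at the departure and arrival nodes, divided by the waiting time. All agents start at the origin, and incomplete visits are excluded by a large penalty. We prove that the equilibrium is unique for all weights if and only if $N\le3$, and that the equilibrium cost is unique for all weights if and only if $N\le4$. The largest possible number of connected components of the set of equilibria is $N^{\Theta(2^N)}$, and the lower bound is realized by equilibria with pairwise different costs. In contrast, the same game with prescribed switching instants has a unique equilibrium for every $N$.
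\end{abstract}

\maketitle

\section{Introduction}

Consider a crowd of agents, each of which has to visit $N$ targets, in any order, within a time $T$. If one records only the targets already visited, an agent moves on the directed cube $\{0,1\}^N$, from $p_o=(0,\dots,0)$ to $\bar p=(1,\dots,1)$. It chooses both the path and the instants of the switches, and it pays for congestion. This mean-field game was introduced by Bagagiolo and Marzufero \cite{BM}. They prove the existence of approximate equilibria, and of exact ones when the optimal switching instants are single-valued. Their explicit example \cite[Appendix B]{BM} is the following cost for deciding at time $t$ to switch from $p$ to $q$ at time $\tau$:
\begin{equation}\label{cost}
C(p,q,t,\tau,\rho)=\frac{a_pm_p+a_qm_q}{\tau-t},\qquad m_p=\frac1T\int_0^T\rho_p(t')\,dt'.
\end{equation}
Here $\rho_p$ is the mass at the node $p$, and $a_p$ is a weight, which we take positive.

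Uniqueness is left open in \cite{BM}. In Appendix A of that paper a monotonicity condition of Lasry--Lions type \cite{LL} gives uniqueness in two examples with prescribed switching instants, and the extension to the full model is proposed for future study. The cost \eqref{cost} is a natural test for such an extension. With prescribed instants it reduces to a sum of strictly increasing linear node costs, and the equilibrium is unique for every $N$ (Remark \ref{frozen}).

We determine how far uniqueness extends for \eqref{cost} when the instants are optimized. Throughout, all agents start at $p_o$ and the penalty for an incomplete visit is large. For $N\le3$ the equilibrium is unique (Theorem \ref{three}). For $N=4$ there may be a continuum of equilibria, but they form a convex set and share the same value function (Theorem \ref{four}). For every $N\ge5$ there are weights for which the set of equilibria is disconnected and the cost paid by the agents depends on the equilibrium (Theorem \ref{five}). The largest number of connected components lies between $N^{(1/48-o(1))2^N}$ and $N^{(8+o(1))2^N}$ (Theorem \ref{count}). In particular, no condition satisfied by all the costs \eqref{cost} can imply uniqueness for four targets, or uniqueness of the equilibrium cost for five.

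The multiplicity has a simple cause. An agent that heads from $p$ to a crowded successor waits longer at $p$, and so adds more to the congestion of $p$. Its own optimized cost, however, is less sensitive to that congestion. Hence the choice of the crowded successor becomes relatively better as more agents make it. We show that this feedback fits into the cube of dimension five, and that in high dimension it can act independently at a positive fraction of the nodes. For $N=4$ we rule it out by a comparison principle.

The model of \cite{BM} grew out of the tourist flow model \cite{BFMP} and of the hybrid formulation of optimal visiting in \cite{BFM}. Sufficient conditions for uniqueness in finite-state mean-field games with non-separable Hamiltonians are given in \cite{Gu,CDF}. There the agents control jump rates, and the costs depend on the current distribution. For examples of non-uniqueness in other finite-horizon games see \cite{BF}. In static routing, separable strictly increasing costs give unique loads \cite{BMW}. The networks on which uniqueness survives have been studied for user-specific costs \cite{Mi,MP} and for atomic players \cite{BFHH}, and the cost classes that guarantee it for atomic players are characterized in \cite{Ha}. Our question is in the spirit of these works, but our agents are infinitesimal and identical, and their different weights and sensitivities arise from their own timing. We know of no earlier uniqueness or multiplicity result for the game of \cite{BM} with free switching instants.

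In Section \ref{secmodel} we describe the game and eliminate the time variables. Sections \ref{secthree} and \ref{secfour} treat $N\le3$ and $N=4$. In Section \ref{secmany} we construct many equilibria, and in Section \ref{seccount} we prove the upper bound.

\section{The switching game and its reduction to a static problem}\label{secmodel}

We identify a node $p\in\cI=\{0,1\}^N$ with the set of visited targets. There is an edge $p\to q$ when $q$ is obtained by adding one element to $p$. In subscripts we write $o$ for $p_o$.

A control consists of nodes $p_o=p_0\to\dots\to p_r$ and instants $0=t_0<\dots<t_r\le T$, with $r=N$ or $t_r=T$. Given $\rho\in L^2([0,T],[0,1])^{\cI}$, its cost is
\[
\sum_{i=1}^rC(p_{i-1},p_i,t_{i-1},t_i,\rho)+\tilde C(p_r,t_r).
\]
We denote the infimum by $V(\rho)$; this is $V(p_o,0,\rho)$ in \cite{BM}. The following assumptions are in force in all the statements:
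\begin{itemize}
\item[(H1)] $C$ is given by \eqref{cost}, with $a_p>0$ for all $p$;
\item[(H2)] the initial distribution is a unit mass at $p_o$;
\item[(H3)] $\tilde C(\bar p,t)=T-t$, and $\tilde C(p,T)>2N^2\max_qa_q/T$ for $p\ne\bar p$.
\end{itemize}
By (H3), a control that does not reach $\bar p$ is worse than a complete one with $t_i=iT/N$.

The extremal evolution of a control puts a unit mass at $p_i$ during $[t_i,t_{i+1}[$, and at $p_r$ from $t_r$ on. We use the notion of equilibrium of \cite[Section 6]{BM}.

\begin{definition}
An \emph{equilibrium} is a function $\rho$ that is a convex combination of extremal evolutions of controls optimal for $\rho$. Its \emph{cost} is $V(\rho)$. The set of equilibria, with the $L^2$ topology, is denoted by $\cE$.
\end{definition}

\begin{remark}\label{frozen}
Prescribe the instants $0=t_0<\dots<t_N=T$, and let $\delta_k=t_{k+1}-t_k$. If a fraction $G_p$ of the agents passes through $p\neq\bar p$, then $m_p=G_p\delta_{|p|}/T$. A path costs
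\[
\frac1T\Big(a_oG_o+\sum_{k=1}^{N-1}\Big(1+\frac{\delta_k}{\delta_{k-1}}\Big)a_{p_k}G_{p_k}\Big).
\]
The node costs are separable and strictly increasing. Hence the equilibrium values of $G$, and so of $\rho$, are unique \cite{BMW}.
\end{remark}

We now pass to a static problem. Put $b_p=1/a_p$. A \emph{flow} $f=(f_{pq})$ is a nonnegative combination of paths from $p_o$ to $\bar p$. We write $F_p=\sum_qf_{pq}$ and $\Phi=F_o$, and we call an edge or a node \emph{used} if it carries positive flow. Given $s\in[0,\infty[^{\cI}$ with $s_{\bar p}=0$, the length of the edge $p\to q$ is
\[
\ell_{pq}=\sqrt{s_p^2+s_q^2}.
\]
Let $D_p$ be the distance from $p_o$ to $p$, and let $L=D_{\bar p}$.

\begin{definition}
A pair $(s,f)$ with $f\ne0$ is a \emph{solution} if
\begin{align}
&b_ps_p^2=\sum_qf_{pq}\ell_{pq}\quad\text{and}\quad F_p\le b_ps_p&&\text{for all }p\ne\bar p,\label{S1}\\
&D_q=D_p+\ell_{pq}&&\text{whenever }f_{pq}>0.\label{S2}
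\end{align}
It is \emph{normalized} if $L=1$.
\end{definition}

Condition \eqref{S2} says that the flow follows shortest paths. The inequality in \eqref{S1} follows from the equality when $s_p>0$. Its role is to ensure that a node $p\ne\bar p$ is used if and only if $s_p>0$. If $(s,f)$ is a solution, so is $(\lambda s,\lambda f)$ for $\lambda>0$.

\begin{proposition}\label{static}
The equilibria are exactly the functions
\begin{equation}\label{rho}
\rho_p=\frac1\Phi\sum_qf_{pq}\mathbf 1_{[TD_p,TD_q[},\qquad p\in\cI,
\end{equation}
where $(s,f)$ is a normalized solution. Moreover,
\begin{equation}\label{dict}
m_p=\frac{b_ps_p^2}{\Phi},\qquad \Phi=\sum_pb_ps_p^2,\qquad V(\rho)=\frac1{T\Phi},
\end{equation}
and $s$ is a continuous function of $\rho\in\cE$.
\end{proposition}

\begin{proof}
Given $\rho$, put $c_{pq}=\sqrt{a_pm_p+a_qm_q}$. Along a complete path with values $c_1,\dots,c_N$, the Cauchy--Schwarz inequality gives
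\[
\inf_{t_1,\dots,t_N}\Big\{\sum_i\frac{c_i^2}{t_i-t_{i-1}}+T-t_N\Big\}=\frac1T\Big(\sum_ic_i\Big)^2.
\]
If all the $c_i$ are positive, the infimum is attained exactly when $t_N=T$ and the waiting times are proportional to the $c_i$. Thus $V(\rho)=\Lambda^2/T$, where $\Lambda$ is the $c$-distance from $p_o$ to $\bar p$.

Let $\rho\in\cE$. A control with positive coefficient has $m_p>0$ at each of its nodes $p\ne\bar p$, so all its $c_i$ are positive. Hence $\Lambda>0$ and $m_{\bar p}=0$. Put $s_p=\sqrt{a_pm_p}/\Lambda$, and let $\Lambda^2f_{pq}$ be the fraction of agents that use $p\to q$. Then $\ell=c/\Lambda$, $L=1$, $\Phi=\Lambda^{-2}$, and \eqref{S2} holds. The agents passing through $p$ reach it at time $TD_p$. This gives \eqref{rho}, and integrating in time gives \eqref{S1}.

Conversely, let $(s,f)$ be a normalized solution. Decompose $f/\Phi$ into paths, and use on each of them the instants $t_i=TD_{p_i}$. These are strictly increasing because used edges have positive length. The resulting evolution is \eqref{rho}. By \eqref{S1} it has $m_p=b_ps_p^2/\Phi$, so $c=\ell/\sqrt\Phi$ and these controls are optimal. The other identities in \eqref{dict} follow from $\sum_pm_p=1$ and $\Lambda=\Phi^{-1/2}$. Finally, $s_p=\sqrt{a_pm_p}/\Lambda$ is continuous in $\rho$.
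\end{proof}

We shall need solutions on subnetworks. The argument is the usual one for traffic equilibria \cite{Sm}.

\begin{lemma}\label{exist}
Delete any set of edges, possibly empty, in such a way that every node is still reachable from $p_o$. Then the remaining network has a normalized solution.
\end{lemma}

\begin{proof}
Given $f$, the conditions \eqref{S1} determine $s=s(f)$ backward from $\bar p$. Indeed, if $F_p=0$ then $s_p=0$. Otherwise $s_p$ is the unique positive root of
\[
b_ps_p=\sum_qf_{pq}\sqrt{1+s_q^2/s_p^2}.
\]
The map $s(f)$ is locally bounded and has closed graph, so it is continuous. To a probability distribution on paths, with flow $f$, associate all distributions on the shortest paths for $s(f)$. Kakutani's theorem gives a fixed point, which is a solution. Since $L\ge s_o>0$, it can be normalized.
\end{proof}

\section{The case of at most three targets}\label{secthree}

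\begin{lemma}\label{flip}
If $N\ge2$, every solution uses all the nodes with $1$ or $N-1$ elements.
\end{lemma}

\begin{proof}
Fix a target $i$, and take a path of used edges that adds $i$ as early as possible. If this is not at the first step, the path contains $p\to p\cup\{j\}\to p\cup\{i,j\}$. By our choice, $p\cup\{i\}$ is unused, so $s_{p\cup\{i\}}=0<s_{p\cup\{j\}}$. Exchanging the two steps strictly shortens the path, against \eqref{S2}. Hence $\{i\}$ is used. Adding $i$ as late as possible shows in the same way that its complement $\{i\}^c$ is used.
\end{proof}

In this section and the next we write
\[
\alpha=s_o,\qquad \sigma_i=s_{\{i\}},\qquad \zeta_j=s_{\{j\}^c},\qquad b_i=b_{\{i\}},\qquad \hat b_j=b_{\{j\}^c}.
\]
All these numbers are positive. By \eqref{S1}, the flow through $\{j\}^c$ is $\hat b_j\zeta_j$.

\begin{theorem}\label{three}
Assume \emph{(H1)--(H3)}. If $N\le3$, there is exactly one equilibrium.
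\end{theorem}

\begin{proof}
Existence follows from Lemma \ref{exist}, and the case $N=1$ is trivial. Scale the solutions so that $\alpha=1$. We claim that
\begin{equation}\label{linear}
L=\sqrt{1+\sigma_i^2}+\kappa_i\sigma_i,\qquad F_{\{i\}}=\mu_i\sigma_i,
\end{equation}
where $\kappa_i,\mu_i>0$ depend only on the weights. For $N=2$ this holds with $\kappa_i=1$ and $\mu_i=b_i$.

Let $N=3$, and write $f_{ij}$ for the flow on $\{i\}\to\{j\}^c$, $j\ne i$. If $f_{ij}>0$, then $j$ minimizes $\zeta_j$ among the indices different from $i$, and
\[
\sqrt{1+\sigma_i^2}+\sqrt{\sigma_i^2+\zeta_j^2}+\zeta_j=L.
\]
Hence, within the given solution, $r_j=\sigma_i/\zeta_j$ is a strictly decreasing function of $\zeta_j$ alone. By \eqref{S1}, $F_{\{i\}}=b_i\zeta_jr_j^2/\sqrt{1+r_j^2}$. Put $\beta_{ij}=b_if_{ij}/F_{\{i\}}$ and $\beta_j=\sum_i\beta_{ij}$. The identity $\sum_if_{ij}=\hat b_j\zeta_j$ becomes
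\[
\frac{\beta_j}{\hat b_j}=\frac{\sqrt{1+r_j^2}}{r_j^2},
\]
and the right-hand side is strictly increasing in $\zeta_j$. Thus $\beta_{ij}>0$ only if $j$ minimizes $\beta_j/\hat b_j$ among $j\ne i$. These are the optimality conditions for minimizing $\sum_j\beta_j^2/\hat b_j$ subject to $\beta_{ij}\ge0$ and $\sum_{j\ne i}\beta_{ij}=b_i$. By strict convexity the $\beta_j$, and hence the $r_j$, depend only on the weights. With $r=\max_{j\ne i}r_j$ we obtain \eqref{linear} for $\kappa_i=(1+\sqrt{1+r^2})/r$ and $\mu_i=b_ir/\sqrt{1+r^2}$.

By \eqref{linear}, each $\sigma_i$ is a fixed strictly increasing function of $L$. The equation at the origin, $b_o=\sum_i\mu_i\sigma_i\sqrt{1+\sigma_i^2}$, then determines $L$. This determines the $\sigma_i$, the $\zeta_j$ and all the $F_p$. At a node $p\ne p_o$ all the used outgoing edges have the same length, which is determined by $s$, while $f_{o\{i\}}=F_{\{i\}}$. So \eqref{rho} is determined too.
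\end{proof}

\section{The case of four targets}\label{secfour}

Let $N=4$. In this section $q$ denotes a node with two elements. We first eliminate the unknowns $s_q$. For $\sigma,\zeta>0$ and $g\in\mathbb R$, let $x=x(\sigma,\zeta,g)\ge0$ be the root of
\[
\Psi(\sigma,\zeta,x):=\big(\sqrt{\sigma^2+x}-\sigma\big)+\big(\sqrt{\zeta^2+x}-\zeta\big)=g^+,
\]
and put
\[
\ell=\sqrt{\sigma^2+x},\qquad k=\sqrt{\zeta^2+x},\qquad A=\frac{x\ell}{k\sigma^2},\qquad B=\frac{x}{k\zeta}.
\]
Given a solution, define
\[
P(\sigma)=L-\sqrt{\alpha^2+\sigma^2}-\sigma,\qquad\sigma\ge0.
\]
The derivative of $P$ lies in $[-2,-1]$. Let $\sigma_q$ be the smaller value of $s$ at the two predecessors of $q$, and $\zeta_q$ the smaller value at its two successors. Put
\[
e_q=\sqrt{\alpha^2+\sigma_q^2},\qquad P_q=P(\sigma_q),\qquad g_q=P_q-2\zeta_q.
\]
The shortest paths through $q$ are those that use these minimizing neighbors. Their length is $L-g_q+\Psi(\sigma_q,\zeta_q,s_q^2)$. It is at least $L$, with equality if $s_q>0$. Therefore $s_q^2=x_q$ and $F_q=b_qx_q/k_q$, where the subscript means evaluation at $(\sigma_q,\zeta_q,g_q)$. The remaining equations \eqref{S1} read
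\begin{equation}\label{balance}
b_i=\sum_q\frac{f_{\{i\}q}}{F_q}\,b_qA_q,\qquad
\hat b_j=\sum_q\frac{f_{q\{j\}^c}}{F_q}\,b_qB_q,\qquad
b_o\alpha^2=\sum_qF_qe_q,
\end{equation}
with sums over the used $q$. In the rest of the section, primes refer to a second triple or to a second solution.

\begin{lemma}\label{AB}
\begin{itemize}
\item[(a)] If $g>0$, $\sigma'<\sigma$, $\zeta'-\zeta\le\sigma-\sigma'$ and $g'\ge g+(\zeta-\zeta')^+$, then $A'>A$.
\item[(b)] If $g'>0$, $\zeta<\zeta'$ and $g\ge g'+(\sigma'-\sigma)^+$, then $B>B'$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $g>0$, and put $\theta=k/(\ell+k)$, $\nu=1-x/(2k^2)$ and $\mu=\nu+x/(2\ell^2)$. Implicit differentiation gives
\[
\partial_\sigma\log x=\frac{2\theta}{\ell+\sigma},\qquad \partial_\zeta\log x=\frac{2(1-\theta)}{k+\zeta}.
\]
We have $\ell>\sigma$, $k>\zeta$, $\mu<1+x/\ell^2$ and $2\mu\ge(k^2+\zeta^2)/k^2\ge\zeta(k+\zeta)/k^2$. Hence
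\begin{align}
\partial_\sigma\log A&=\frac{2\mu\theta}{\ell+\sigma}-\frac1\sigma\Big(1+\frac x{\ell^2}\Big)<-\frac{1-\theta}{\ell}=-\frac1{\ell+k},\label{As}\\
\partial_\zeta\log A&=\frac{2\mu(1-\theta)}{k+\zeta}-\frac\zeta{k^2}\ge-\frac{\theta\zeta}{k^2}\ge-\frac1{\ell+k},\label{Az}\\
\partial_\zeta\log B&=\frac{2\nu(1-\theta)}{k+\zeta}-\frac\zeta{k^2}-\frac1\zeta<0.\label{Bz}
\end{align}
Note also that $x/\sqrt{\zeta^2+x}$ increases with $x$ and decreases with $\zeta$, and that $\Psi$ is nonincreasing and $1$-Lipschitz in each of $\sigma$ and $\zeta$.

(a) If $\zeta'\ge\zeta$, then by \eqref{As} and \eqref{Az} the function $A$ strictly increases along the segment from $(\sigma,\zeta,g)$ to $(\sigma',\zeta',g)$. Raising $g$ to $g'$ does not decrease it. If $\zeta'<\zeta$, the Lipschitz property gives $x'\ge x(\sigma',\zeta,g)$. Hence $A'\ge A(\sigma',\zeta,g)>A$, by \eqref{As}.

(b) The properties of $\Psi$ give $x(\sigma,\zeta',g)\ge x'$. Hence $B>B(\sigma,\zeta',g)\ge B'$, by \eqref{Bz}.
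\end{proof}

\begin{lemma}[comparison]\label{comp}
Take two solutions for the same weights, not necessarily normalized. If $P'\le P$ on $[0,\infty[$, then $P'(\sigma_i')\le P(\sigma_i)$ and $\zeta_j'\le\zeta_j$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $\delta$ be the largest of the eight numbers $P'(\sigma_i')-P(\sigma_i)$ and $2(\zeta_j'-\zeta_j)$, and suppose $\delta>0$. Since $P_q=\max_{i\in q}P(\sigma_i)$, for every $q$ we have
\[
P_q'\le P_q+\delta,\qquad \zeta_q'\le\zeta_q+\delta/2.
\]

\emph{Case 1: the set $I=\{i:P'(\sigma_i')-P(\sigma_i)=\delta\}$ is nonempty.} Let $Q$ be the set of nodes $q$ that receive $f$-flow from some $\{i\}$ with $i\in I$. It is nonempty by Lemma \ref{flip}. For $q\in Q$ we have $P_q'=P_q+\delta$, and so every $i\in q$ with $P'(\sigma_i')=P_q'$ belongs to $I$. Thus all the $f'$-flow through $q$ comes from $I$.

From $P(\sigma_q')\ge P_q'=P(\sigma_q)+\delta$ we get $\sigma_q-\sigma_q'\ge\delta/2\ge\zeta_q'-\zeta_q$. Also,
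\[
g_q'-g_q=\delta-2(\zeta_q'-\zeta_q)\ge(\zeta_q-\zeta_q')^+.
\]
Lemma \ref{AB}(a) and \eqref{balance} give the contradiction
\[
\sum_{i\in I}b_i\le\sum_{q\in Q}b_qA_q<\sum_{q\in Q}b_qA_q'\le\sum_{i\in I}b_i.
\]

\emph{Case 2: the set $J=\{j:2(\zeta_j'-\zeta_j)=\delta\}$ is nonempty.} Let $Q\neq\emptyset$ be the set of nodes $q$ that send $f'$-flow to some $\{j\}^c$ with $j\in J$. For $q\in Q$ we have $\zeta_q'=\zeta_q+\delta/2$, and every successor $\{j\}^c$ with $\zeta_j=\zeta_q$ has $j\in J$. Thus all the $f$-flow through $q$ goes to $J$.

Here $g_q'\le g_q$. If $\sigma_q'>\sigma_q$, then $P_q'\le P(\sigma_q')\le P_q-(\sigma_q'-\sigma_q)$. So in all cases $g_q\ge g_q'+(\sigma_q'-\sigma_q)^+$. Lemma \ref{AB}(b) gives
\[
\sum_{j\in J}\hat b_j\le\sum_{q\in Q}b_qB_q'<\sum_{q\in Q}b_qB_q\le\sum_{j\in J}\hat b_j,
\]
again a contradiction.
\end{proof}

\begin{proposition}\label{sunique}
For $N=4$, all normalized solutions have the same $s$.
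\end{proposition}

\begin{proof}
Take two normalized solutions, with $\Delta=\alpha'-\alpha\ge0$. It suffices to show that $\Delta=0$. Indeed, then $P=P'$, and Lemma \ref{comp} applies in both directions. It gives $\sigma_i=\sigma'_i$ and $\zeta_j=\zeta'_j$, and hence $x_q=x'_q$.

\emph{Step 1 (two-sided bounds).} Since $P'\le P$, Lemma \ref{comp} gives $\zeta_j'\le\zeta_j$ for all $j$. Now multiply the second solution by $\lambda=(1-\alpha)/(1-\alpha')\ge1$. Its function $P$ becomes
\[
\sigma\longmapsto1-\alpha-\Big(\sqrt{(\lambda\alpha')^2+\sigma^2}-\lambda\alpha'\Big)-\sigma,
\]
which is at least $P(\sigma)$ because $\lambda\alpha'\ge\alpha$. Lemma \ref{comp}, with the roles exchanged, gives $P_q\le\lambda P_q'$. Since $P_q\le1-\alpha$, we obtain $P_q-P_q'\le(1-1/\lambda)P_q\le\Delta$. This means $e_q'+\sigma_q'\le e_q+\sigma_q+\Delta$. We deduce
\begin{equation}\label{twosided}
e_q'\le e_q+\Delta,\qquad e_q'+\sqrt{\sigma_q'^2+x}\le e_q+\sqrt{\sigma_q^2+x}+\Delta\quad(x\ge0).
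\end{equation}
Indeed, if $\sigma_q'\le\sigma_q$, both inequalities follow from the definition of $e_q$. Otherwise they follow from the bound just proved, because $\sqrt{\sigma^2+x}-\sigma$ is nonincreasing in $\sigma$.

\emph{Step 2 (multipliers).} The function $\eta(y)=(y+\alpha'^2/y)/2$ is nondecreasing and $\frac12$-Lipschitz on $[\alpha',\infty[$, and $e_q'=\eta(e_q'+\sigma_q')$. Every $\{j\}^c$ lies on a path of length $1$, so $1-2\zeta_j'\ge\alpha'$. Put
\[
\eta_j=\eta(1-2\zeta_j'),\qquad \eta_q=\eta(1-2\zeta_q')=\eta(e_q'+\sigma_q'+g_q').
\]
Then $\eta_q$ is the larger of the values $\eta_j$ at the successors of $q$, and $f'$ uses only successors that attain it. Therefore
\begin{equation}\label{mult}
\sum_qF_q'\eta_q=\sum_j\hat b_j\zeta_j'\eta_j\le\sum_j\hat b_j\zeta_j\eta_j\le\sum_qF_q\eta_q.
\end{equation}

\emph{Step 3 (an estimate at each $q$).} We claim that
\begin{equation}\label{node}
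(F_q-F_q')(\eta_q-e_q')\le\Delta F_q.
\end{equation}
If $g_q'\le0$, then $F_q'=0$ and $\eta_q\le e_q'$, so the claim holds. Let $g_q'>0$, so that $0\le\eta_q-e_q'\le g_q'/2$. If $x_q'\ge x_q$, then $F_q'\ge F_q$ because $\zeta_q'\le\zeta_q$, and the claim holds again.

Suppose that $0<x_q'<x_q$. Then $e_q+\ell_q+k_q+\zeta_q=1$. By \eqref{twosided} and $\zeta_q'\le\zeta_q$,
\[
\Psi(\sigma_q',\zeta_q',x_q)-g_q'=e_q'+\sqrt{\sigma_q'^2+x_q}+\sqrt{\zeta_q'^2+x_q}+\zeta_q'-1\le\Delta.
\]
As a function of $\sqrt x$, $\Psi$ is convex and vanishes at $0$. Hence $\sqrt{x_q'/x_q}\ge g_q'/(g_q'+\Delta)$. Since $k_q'\le k_q$,
\[
\frac{F_q'}{F_q}\ge\frac{x_q'}{x_q}\ge\Big(1+\frac\Delta{g_q'}\Big)^{-2}\ge1-\frac{2\Delta}{g_q'}.
\]
This proves \eqref{node}.

\emph{Step 4 (the equation at the origin).} By \eqref{balance} and \eqref{twosided}--\eqref{node},
\begin{align*}
b_o\alpha'^2&=\sum_qF_qe_q'+\sum_q(F_q-F_q')(\eta_q-e_q')+\sum_q(F_q'-F_q)\eta_q\\
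&\le\sum_qF_q(e_q+2\Delta)\le\Big(1+\frac{2\Delta}\alpha\Big)b_o\alpha^2=b_o(\alpha'^2-\Delta^2),
\end{align*}
where we used $e_q\ge\alpha$. Hence $\Delta=0$.
\end{proof}

The evolution $\rho$ itself need not be unique.

\begin{example}\label{continuum}
Take $L=7$, $\alpha=\sigma_1=\dots=\sigma_4=\zeta_1=1$ and $\zeta_2=\zeta_3=\zeta_4=2$. Then all the $g_q$ are positive, and we put $s_q=\sqrt{x_q}$. The shortest paths have length $7$. They cover all the nodes and all the edges $\{i\}\to q$. Let $f$ be the sum of the shortest paths, and define the weights by \eqref{S1}. Then $(s,f)$ is a solution.

The number $x_q$ solves $\sqrt{1+x}+\sqrt{\zeta_q^2+x}+\zeta_q=7-\sqrt2$, where $\zeta_q=2$ if $1\in q$ and $\zeta_q=1$ otherwise. So the edges $\{i\}\to q$ have one length $\ell_*$ if $1\in q$, and a larger length $\ell^*$ otherwise. For small $|t|$, modify $f$ as follows:
\begin{itemize}
\item[--] move $t/\ell_*$ from $\{1\}\to\{1,2\}$ to $\{2\}\to\{1,2\}$;
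\item[--] move $t/\ell^*$ from $\{2\}\to\{2,3\}$ to $\{3\}\to\{2,3\}$;
\item[--] move $t/\ell_*$ from $\{3\}\to\{1,3\}$ to $\{1\}\to\{1,3\}$;
\item[--] move $t/\ell_*-t/\ell^*$ from $p_o\to\{3\}$ to $p_o\to\{2\}$.
\end{itemize}
The result is a flow with the same $\Phi$, and it satisfies \eqref{S1} and \eqref{S2} with the same $s$. The mass passing through $\{2\}$ varies with $t$. After normalization, \eqref{rho} gives a segment of distinct equilibria.
\end{example}

\begin{theorem}\label{four}
Assume \emph{(H1)--(H3)} and $N=4$. Then $\cE$ is a nonempty convex polytope. All equilibria have the same averaged masses $m_p$, and hence the same switching costs and value function. For some weights $\cE$ is infinite.
\end{theorem}

\begin{proof}
By Proposition \ref{sunique} and \eqref{dict}, the quantities $s$, $D$, $\Phi$ and $m$ are unique. For this $s$ the admissible flows form a polytope, which is nonempty by Lemma \ref{exist}, and \eqref{rho} is linear on it. The last assertion is Example \ref{continuum}.
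\end{proof}

\section{On the construction of many equilibria}\label{secmany}

We single out a part of the cube and give very large weights to the rest.

\begin{definition}
A \emph{circuit} consists of a set $\cS\ni p_o$, a set $\cZ\ni\bar p$, some triples of nodes $(u,v,w)$ called \emph{lines}, and some pairs of nodes $(r,p)$ called \emph{forks}. These are pairwise disjoint and satisfy the following conditions.
\begin{itemize}
\item[(i)] Every node of $\cS$ is reachable from $p_o$ inside $\cS$, and $\bar p$ is reachable from every node of $\cZ$ inside $\cZ$.
\item[(ii)] Each line has edges $\cS\to u\to v\to w\to\cZ$. Each fork has edges $\cS\to r\to p$, and edges from $p$ to the middle nodes $v$ of $n_p\ge1$ lines.
\item[(iii)] No other edge joins two nodes of the circuit, except inside $\cS$ or inside $\cZ$.
\end{itemize}
A \emph{selection} $\omega$ assigns to each fork one of its $n_p$ successors $v=\omega(p)$.
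\end{definition}

The lines will carry almost all the mass, and they will fix the values $s_v$ and $D_v$. Each fork will carry a small mass, and each of its $n_p$ choices will sustain itself.

\begin{proposition}\label{circuit}
Given a circuit, there are positive weights and equilibria $\rho^\omega$, one for each selection, that lie in pairwise different connected components of $\cE$ and have pairwise different costs.
\end{proposition}

\begin{proof}
\emph{Step 1 (a family of parameters).} For $D>y>0$, let $s>0$ solve $s+\sqrt{s^2+y^2}=D$, and put
\[
U(D,y)=\frac{s^2}{\sqrt{s^2+y^2}}=\frac{(D^2-y^2)^2}{2D(D^2+y^2)}.
\]
This function is homogeneous of degree one, strictly increasing in $D$ and strictly decreasing in $y$. In this step primes denote derivatives. For $\theta$ near $1/10$, let $H$ solve
\[
H'(\theta)=-\frac{U(H(\theta),\theta)}{\theta},\qquad H(1/10)=1/5,
\]
and define
\[
\Gamma=\frac{\theta^2}{U(H,\theta)},\qquad h=\sqrt{\Gamma^2-\theta^2},\qquad d=H+\Gamma.
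\]
At $\theta=1/10$ we have $\Gamma=2/9$, $h^2=319/8100$ and $d=19/45$. So on a small interval $\Theta$ around $1/10$ we have $H>\theta$ and $0<h<d<1-d$.

The function $\Gamma/\theta$ has positive derivative, so $h'>0$. From $H'=-\theta/\Gamma$ we get $d'=hh'/\Gamma$. Put
\[
K_\theta(y)=d(\theta)-\sqrt{y^2+h(\theta)^2}.
\]
For $y>0$, the derivative $\partial_\theta K_\theta(y)=hh'\big((\theta^2+h^2)^{-1/2}-(y^2+h^2)^{-1/2}\big)$ has the sign of $y-\theta$. Therefore
\begin{equation}\label{envelope}
K_\theta(\theta)=H(\theta)>K_{\tilde\theta}(\theta)\qquad\text{for distinct }\theta,\tilde\theta\in\Theta.
\end{equation}

To separate the costs we also need
\[
\xi=(\partial_D\log U)(d,h)=\frac{1+6z+z^2}{d(1-z^2)},\qquad \chi=\frac{U(H,\theta)}{\xi},\qquad\text{where } z=\frac{h^2}{d^2}.
\]
At $\theta=1/10$ we have $d\Gamma/h^2=760/319>2$. Hence $h'/h>2d'/d$, and so $z'/z>2d'/d>0$. Also $z=319/1444>1/6$, so that $(6z+2z^2)/(1+6z+z^2)>1/2$. It follows that $\xi'/\xi>z'/(2z)-d'/d>0$. After shrinking $\Theta$, the function $\chi$ is strictly decreasing.

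\emph{Step 2 (the weights).} Give the lines pairwise different parameters $\theta_v\in\Theta$, and write $h_v,d_v,K_v$ for the corresponding quantities. Let $\hat s_u,\hat s_w>0$ solve
\[
\hat s_u+\sqrt{\hat s_u^2+h_v^2}=d_v,\qquad \hat s_w+\sqrt{\hat s_w^2+h_v^2}=1-d_v.
\]
On the line put
\[
b_u=\frac1{U(d_v,h_v)},\qquad b_v=\frac{\sqrt{h_v^2+\hat s_w^2}}{h_v^2},\qquad b_w=\frac1{\hat s_w}.
\]
Choose a number $\lambda_p>0$ for each fork, so that the sums $\sum_p\lambda_p\chi(\theta_{\omega(p)})$ are different for different selections. This excludes only finitely many hyperplanes, since $\chi$ is injective. For a small $\ep>0$, put $b_r=b_p=\ep\lambda_p$ on each fork, $b=\ep^{-4}$ on $\cS\cup\cZ$, and $b=\ep^2$ outside the circuit.

The \emph{$\omega$-network} is the cube without the edges $p\to v$, $v\ne\omega(p)$, from forks to lines. All its nodes are reachable from $p_o$. Steps 3 and 4 apply to arbitrary normalized solutions, either on the cube or on an $\omega$-network, as $\ep\to0$.

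\emph{Step 3 (the limit on the lines).} Used edges have length at most $1$, so $s\le1$, and the flow through each node is at most its $b$. This flow is therefore $O(\ep^2)$ outside the circuit and $O(\ep)$ on the forks. No edge goes from $\cS$ to $\cZ$, so $\Phi=O(1)$. By \eqref{S1}, $s=O(\ep^2)$ on $\cS\cup\cZ$. By (i), the distance from $p_o$ to any node of $\cS$, and from any node of $\cZ$ to $\bar p$, is $O(\ep^2)$.

Fix a line and pass to a subsequence along which $s$ and $f$ converge. By (iii), the flows on its four stages $\cS\to u\to v\to w\to\cZ$ have a common limit $G$. In the limit, \eqref{S1} gives
\[
b_ws_w^2=Gs_w,\qquad b_vs_v^2=G\ell_{vw},\qquad b_us_u^2=G\ell_{uv},
\]
together with $G\le bs$ at the three nodes. As in Lemma \ref{exist}, these conditions have only one solution, which is $(s_u,s_v,s_w)=G(\hat s_u,h_v,\hat s_w)$. So the length of a path through the line, with its other nodes in $\cS\cup\cZ$, tends to $G$. This gives $G\ge1$. The four stages are then used, and \eqref{S2} gives $G=1$. We conclude that
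\begin{equation}\label{lines}
F_w\to1,\qquad s_v\to h_v,\qquad D_v\to d_v.
\end{equation}

\emph{Step 4 (the limit on the forks).} Fix a fork. Along a subsequence, let $s_r\to y_0$, $s_p\to y$, $F_r/(\ep\lambda_p)\to R$ and $f_{pv}/(\ep\lambda_p)\to R_v$, where $v$ runs over the available successors of $p$ on the lines. Then $\sum_vR_v=R\le\min\{y_0,y\}$ and
\[
y_0^2=R\sqrt{y_0^2+y^2},\qquad y^2=\sum_vR_v\sqrt{y^2+h_v^2}.
\]
Comparing the path $\cS\to r\to p\to v$ with \eqref{lines}, we get
\[
y_0+\sqrt{y_0^2+y^2}\ge K_v(y),\qquad\text{with equality if }R_v>0.
\]
If $R=0$, then $y_0=y=0$ and $d_v\le h_v$, which is false. Hence $R,y_0,y>0$, and
\[
D_p\to y_0+\sqrt{y_0^2+y^2}=\max_vK_v(y),\qquad R=U\big(\max_vK_v(y),y\big).
\]
If only one $v$ attains the maximum, then $R_v=R$ and
\[
U(K_v(y),y)=\frac{y^2}{\sqrt{y^2+h_v^2}}.
\]
On the interval $\{y>0:K_v(y)>y\}$, the left-hand side strictly decreases and the right-hand side increases. By Step 1, $\theta_v$ is a root, so $y=\theta_v$.

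If two nodes $v\ne\tilde v$ attain the maximum, then $y$ is a zero of $K_v-K_{\tilde v}$. This function is strictly monotone on $]0,\infty[$, since $h_v\ne h_{\tilde v}$. Thus all limit points of $s_p$ belong to a fixed finite set $Y$, which we take to contain every $\theta_v$.

\emph{Step 5 (the equilibria and their components).} For each $\omega$, Lemma \ref{exist} gives a normalized solution on the $\omega$-network. By Step 4 it satisfies $s_p\to\theta_{\omega(p)}$ and $D_p\to H(\theta_{\omega(p)})$. On a deleted edge $p\to v$, \eqref{envelope} gives
\[
D_p+\ell_{pv}-D_v\longrightarrow H(\theta_{\omega(p)})-K_v(\theta_{\omega(p)})>0.
\]
So, for small $\ep$, restoring the deleted edges changes no distance. We have a solution on the whole cube, and hence an equilibrium $\rho^\omega$.

Take pairwise disjoint open intervals around the points of $Y$. By Step 4, for small $\ep$ the continuous function $\rho\mapsto s_p$ maps all of $\cE$ into their union. It therefore maps each connected component into a single interval. If $\omega(p)\ne\tilde\omega(p)$, it maps $\rho^\omega$ and $\rho^{\tilde\omega}$ into different intervals, so these lie in different components.

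\emph{Step 6 (the costs).} Fix $\omega$ and a line, and now write $G=F_w$. By Step 4, the flow that $v$ receives from the forks is
\[
I_v=\ep\,U(H(\theta_v),\theta_v)\sum_{p:\,\omega(p)=v}\lambda_p+o(\ep).
\]
The values of $s$ on the line have positive limits. Hence \eqref{S1}, \eqref{S2} and conservation of the flow give, up to errors $O(\ep^2)$,
\[
s_w=G\hat s_w,\qquad s_v=Gh_v,\qquad D_v=1-G(1-d_v),\qquad G-I_v=F_u=b_uU(D_v,s_v).
\]
Therefore
\[
I_v=G-\frac{U(1-G(1-d_v),\,Gh_v)}{U(d_v,h_v)}+O(\ep^2).
\]
The function of $G$ on the right vanishes at $G=1$. By Euler's identity for $U$, its derivative there is $\xi(\theta_v)>0$. Since $G\to1$, we get $G=1+I_v/\xi(\theta_v)+o(\ep)$.

Every path inside the circuit meets exactly one node $w$, and the other paths carry a flow $O(\ep^2)$. Summing over the lines,
\[
\Phi=\#\{\text{lines}\}+\ep\sum_p\lambda_p\chi(\theta_{\omega(p)})+o(\ep).
\]
By the choice of the $\lambda_p$, the costs $V(\rho^\omega)=1/(T\Phi)$ are pairwise different for small $\ep$.
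\end{proof}

\begin{theorem}\label{five}
For every $N\ge5$ there is a game satisfying \emph{(H1)--(H3)} that has $M_N\ge2$ equilibria with pairwise different costs, lying in pairwise different connected components of $\cE$. Here $M_N\ge N^{(1/48-o(1))2^N}$ as $N\to\infty$.
\end{theorem}

\begin{proof}
It suffices to find circuits with enough selections. For $N=5$ we write sets as strings of digits. Take $\cS=\{\emptyset,3,4\}$, $\cZ=\{12345\}$, the fork $(1,12)$, and the lines $(23,123,1235)$ and $(24,124,1245)$. The edges between these nodes are exactly the following:
\[
\begin{array}{ccccccccccc}
&&3&\to&23&\to&123&\to&1235\\
&\nearrow&&&&\nearrow&&&&\searrow\\
\emptyset&\to&1&\to&12&&&&&&12345.\\
&\searrow&&&&\searrow&&&&\nearrow\\
&&4&\to&24&\to&124&\to&1245
\end{array}
\]
This is a circuit with two selections.

For $N\ge6$, write a node as $X\cup W$, with $X\subset\{1,2,3,4\}$ and $W\subset\{5,\dots,N\}$. Let $\cS$ consist of the nodes with $X=\emptyset$, and $\cZ$ of those with $X=\{1,2,3,4\}$. Take
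\begin{itemize}
\item[--] the line $(\{1\}\cup W,\{1,2\}\cup W,\{1,2,3\}\cup W)$ whenever $|W|\equiv1\pmod3$;
\item[--] the fork $(\{2\}\cup W,\{1,2\}\cup W)$ whenever $|W|\equiv0\pmod3$ and $|W|<N-4$.
\end{itemize}
The edges between these nodes that change $X$ are those along the lines and the forks. An edge that changes $W$ keeps $X$ fixed and raises $|W|$ by one. Outside $\cS$ and $\cZ$ this is possible only for $X=\{1,2\}$, from a fork to a line. So we have a circuit, with $n_p=N-4-|W|$.

The fork with $W=\emptyset$ has $n_p\ge2$. There are $2^{N-4}/3+O(1)$ forks, and all but $o(2^N)$ of them have $n_p\ge N/3$. Hence $M_N=\prod_pn_p$ satisfies the stated bounds.
\end{proof}

\begin{remark}
The cost \eqref{cost} vanishes between two empty nodes, whereas hypothesis $(ii)$ of \cite[Section 2]{BM} asks for a uniform blow-up as $\tau\to t^+$. The multiplicity does not come from this. Replace the numerator by $\max\{\delta,a_pm_p+a_qm_q\}$, with $\delta>0$ smaller than its value on every edge used by one of the $\rho^\omega$, in that equilibrium. The uniform blow-up then holds. The controls in use keep their cost and no control becomes cheaper. So all the $\rho^\omega$ remain equilibria, with the same pairwise different costs.
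\end{remark}

\section{On the largest number of components}\label{seccount}

Let $E(N)$ be the supremum of the number of connected components of $\cE$ over all games satisfying (H1)--(H3). We use the following bound of Basu, Pollack and Roy \cite{BPR}. Given $M$ real polynomials of degree at most $d$ in $k$ variables, the sets on which all their signs are prescribed have, in total, at most
\[
\sum_{j=0}^k\binom Mj4^jd(2d-1)^{k-1}
\]
connected components. For $d=2$ and $M\ge k$ this is at most $(12\mathrm eM/k)^k$.

\begin{theorem}\label{count}
We have $E(N)=1$ if and only if $N\le4$. As $N\to\infty$,
\[
N^{(1/48-o(1))2^N}\le E(N)\le N^{(8+o(1))2^N}.
\]
\end{theorem}

\begin{proof}
By Theorems \ref{three}, \ref{four} and \ref{five}, only the upper bound remains. Let $N\ge5$ and $n=2^N$, so that the cube has $Nn/2$ edges.

Fix a vector $s$ that occurs in a normalized solution. The flows compatible with it form a polytope. This is defined by $f\ge0$, by the vanishing of some entries, and by fewer than $2n$ linear equations, namely conservation and the equalities in \eqref{S1}. A vertex of the polytope has at most $2n$ nonzero entries. The map \eqref{rho} is continuous, so each component of $\cE$ contains an equilibrium whose flow is supported in some set $\mathcal H$ of $2n$ edges.

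For fixed $\mathcal H$, take the $6n$ variables $s_p$, $D_p$ ($p\in\cI$) and $f_{pq}$, $\ell_{pq}$ ($pq\in\mathcal H$), and put $f=0$ outside $\mathcal H$. Impose the following conditions:
\begin{itemize}
\item[--] $s\ge0$, $s_{\bar p}=0$, $D_o=0$, $D_{\bar p}=1$, conservation of $f$, and \eqref{S1};
\item[--] on $\mathcal H$: $f_{pq}\ge0$, $\ell_{pq}\ge0$, $\ell_{pq}^2=s_p^2+s_q^2$ and $f_{pq}(D_p+\ell_{pq}-D_q)=0$;
\item[--] on every edge: $D_q\le D_p$ or $(D_q-D_p)^2\le s_p^2+s_q^2$.
\end{itemize}
These conditions force all paths to have length at least $1$, and the used ones to have length $1$. So the set they define projects onto the normalized solutions supported in $\mathcal H$. It is described by the signs of at most $(N+12)n$ polynomials of degree at most $2$, and so it has at most $(2\mathrm e(N+12))^{6n}$ components. Summing over $\mathcal H$,
\[
E(N)\le\binom{Nn/2}{2n}\big(2\mathrm e(N+12)\big)^{6n}\le\Big(\frac{\mathrm eN}4\Big)^{2n}\big(2\mathrm e(N+12)\big)^{6n}=N^{(8+o(1))n}.\qedhere
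\]
\end{proof}

The theorem fixes the order of $\log E(N)$. We have not tried to optimize the constants $1/48$ and $8$.

\begin{remark}
For every $N$, the costs of two equilibria of the same game differ by a factor of at most $4$. Let $\mathcal R$ be the minimum of $\sum_{p\ne\bar p}a_pG_p^2$ over flows $g$ of total mass $1$, where $G_p=\sum_qg_{pq}$. For a normalized solution, the choice $g=f/\Phi$ gives $\mathcal R\le1/\Phi$, by \eqref{S1} and \eqref{dict}. For a minimizing $g$,
\[
1\le\sum_{p,q}g_{pq}\ell_{pq}\le2\sum_{p\ne\bar p}G_ps_p\le2\sqrt{\mathcal R\Phi}.
\]
Hence $\mathcal R/T\le V(\rho)\le4\mathcal R/T$ for all $\rho\in\cE$.
\end{remark}

\end{document}
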